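\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsfonts,amsthm,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{problem}[proposition]{Problem}
\def\mc{\mathcal}
\def\mb{\mathbf}
\DeclareMathOperator{\gn}{gn}
\DeclareMathOperator{\Reverse}{Reverse}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Reversing One Edge Can Change the Guessing Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Riis's guessing game each vertex of a digraph throws a die, looks at the dice of its in-neighbours, and guesses its own outcome. The asymptotic guessing number measures the best probability that every guess is right when the dice are large. Baber, Christofides, Dang, Riis and Vaughan asked whether this number can change when the edges are reversed. Their candidate was an undirected graph in which one vertex is made either a Superman, seen by everyone, or a Luthor, who sees everyone.

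We show that the direction of a single edge can matter. There is an undirected graph with two vertices $u,v$ such that adding the directed edge $uv$ increases the asymptotic guessing number, while adding $vu$ leaves it exactly unchanged. We also construct an undirected graph with a vertex that helps as a Superman but not as a Luthor, and another in which the opposite happens. The proofs need no computer.

Our starting point is a non-linear strategy on a digraph with ten vertices, obtained from their candidate by adding three edges. Together with a Shannon bound that they computed, it shows that this small digraph is irreversible too. The candidate itself remains undecided.
\end{abstract}

\section{Introduction}

Suppose that each member of a team throws a die and must guess the outcome without looking at it. Certain pairs of players can see each other's dice, and the team wins if nobody is wrong. Alice and Bob are not such a pair, but the team is given a one-way mirror to put between them. Does it matter which way the mirror faces?

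If the team uses a linear strategy then it does not. Such a strategy is described by a matrix, its probability of winning is determined by the rank, and transposing the matrix reverses every line of sight. All lines of sight except the one through the mirror run both ways, so transposition just turns the mirror round. In this paper we show that for general strategies the mirror can be useful facing one way and worthless facing the other.

These games were introduced by Riis \cite{Riis07,Riis07A} as a model of multiple unicast network coding. They are also equivalent to index coding: the broadcast rate of a digraph $G$ is $|V(G)|-\gn(G)$, where $\gn(G)$ is the asymptotic guessing number (see \cite{AK}). The effect of reversing all edges is an old question in the area. Dougherty and Zeger \cite{DZ} found a solvable network whose reverse has no exact solution over any alphabet, but a failure of exact solvability need not survive in the limit of large alphabets. Kaced \cite{Kaced} showed that information inequalities are not preserved by polymatroid duality, which is a different operation from reversal, and Csirmaz \cite{Csirmaz} applied this to secret sharing.

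The closest earlier work is that of Baber, Christofides, Dang, Riis and Vaughan \cite{BCDRV}. They found an undirected graph $R$ on ten vertices whose guessing number exceeds the fractional clique cover bound of Christofides and Markstr\"om \cite{CM}. They used it to show that one directed edge can increase the guessing number of an undirected graph. (Useful one-way edges are also studied in \cite{TSG}.) Their strategy is linear, so its transpose does equally well with the opposite edge. They went on to ask whether $\gn(G)$ and $\gn(\Reverse(G))$ can ever differ \cite[Problem 6.8]{BCDRV}. As a possible example they offered the digraphs $R^S$ and $R^L$, in which one vertex of $R$ becomes a Superman or a Luthor. These have different Shannon bounds, but no strategy is known that separates them.

We prove that irreversibility occurs in the form they had in mind, and already with the smallest possible departure from an undirected graph. Theorem \ref{Thm:Main} gives an undirected graph $G$ with vertices $u,v$ such that
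\[
\gn(G+uv)>\gn(G)=\gn(G+vu).
\]
In fact the single edge out of $u$ helps although all edges into $u$ together do not. A second graph has a vertex that helps as a Luthor but not as a Superman, so neither role dominates the other. Both graphs are large and the increase we prove is small. On the way we show that $R^L$ with three more directed edges is irreversible (Theorem \ref{Thm:Ten}). This last statement quotes the value $\Sh(R^S)=27/4$, which was verified by computer in \cite{BCDRV}. Theorem \ref{Thm:Main} does not depend on it.

The proof has three ingredients. The first is a non-linear strategy in which one player's die tells the others which linear conditions to use. The second is the observation that a copy of $R$, when played optimally, is a channel through which outside players can hear each other but cannot hear themselves. This lets us move all the asymmetry of a digraph onto one edge. The third is a way of attaching complements of odd cycles to a graph so that a given Shannon upper bound becomes sharp.

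The paper is organised as follows. Section \ref{Sec:Definitions} sets up guessing games with dice of different sizes. Sections \ref{Sec:Lower} and \ref{Sec:Upper} contain standard tools for bounding guessing numbers from below and above. In Section \ref{Sec:R} we study $R$ as a channel. We prove the main results in Section \ref{Sec:Main} and list some open problems in Section \ref{Sec:Problems}.

\section{Definitions}\label{Sec:Definitions}

All digraphs are finite and loopless. An edge $xy$ means that $y$ \emph{sees} $x$, and an undirected graph is a digraph in which seeing is mutual. We write $\Gamma^-(x)$ for the set of vertices that $x$ sees, and
\[
M(x)=M_G(x)=V(G)\setminus(\Gamma^-(x)\cup\{x\})
\]
for the set of other vertices hidden from $x$. The digraph $G+uv$ is $G$ with the one directed edge $uv$ added, and $\Reverse(G)$ is $G$ with every edge reversed. Once a vertex $u$ has been specified, $G^S$ is obtained by letting every other vertex see $u$, which makes $u$ a \emph{Superman}. Likewise $G^L$ is obtained by letting $u$ see every other vertex, which makes it a \emph{Luthor}. If $G$ is undirected then $G^L=\Reverse(G^S)$.

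It will be convenient to use dice of different sizes. A \emph{weighting} is a vector $w$ of non-negative reals indexed by $V(G)$, and $w(X)=\sum_{x\in X}w_x$. In the game with weighting $w$, player $x$ throws a fair die with $\lceil 2^{w_x}\rceil$ faces, independently of the others. A \emph{strategy} specifies the guess of each player $x$ as a function of the dice in $\Gamma^-(x)$. Let $2^{-\Phi(w)}$ be the largest probability, over all strategies, that every guess is correct.

The function $\Phi$ is monotone, because restricting each die to a random set of faces of a given size does not lower the winning probability on average. It is subadditive, because two games can be played side by side. By Fekete's lemma the \emph{cost}
\[
\beta(G,w)=\lim_{t\to\infty}\frac{\Phi(tw)}{t}=\inf_{t>0}\frac{\Phi(tw)}{t}
\]
exists. It is monotone, subadditive and positively homogeneous in $w$, and it does not increase when edges are added. Writing $\mb 1$ for the all-ones weighting, the \emph{asymptotic guessing number} is
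\[
\gn(G)=|V(G)|-\beta(G,\mb 1).
\]

If $w$ has positive integer entries, the \emph{blowup} $G(w)$ replaces each vertex $x$ by $w_x$ mutually non-adjacent clones. A die with $s^{w_x}$ faces is the same as $w_x$ dice with $s$ faces, and clones see the same dice, so $\beta(G(w),\mb 1)=\beta(G,w)$.

The players of a clique can all guess that their dice sum to zero. Hence the indicator vector of a clique has cost at most $1$. Subadditivity gives the bound $\beta(G,\mb 1)\leq\kappa_f(G)$ of \cite{CM}, where $\kappa_f$ is the fractional clique cover number.

\section{Lower bounds using random codebooks}\label{Sec:Lower}

Any joint distribution gives a strategy, by a random coding argument in the style of Marton \cite{Marton}. Entropies are in bits. For the method of types see \cite[Chapter 11]{CT}.

\begin{lemma}\label{Lem:Codebook}
Let $X=(X_x)_{x\in V(G)}$ be finitely valued random variables with rational probabilities. If $w_x\leq I(X_x;X_{\Gamma^-(x)})$ for every $x$, then
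\[
\beta(G,w)\leq\sum_x H(X_x)-H(X).
\]
\end{lemma}

\begin{proof}
Call the right hand side $\Delta$. Fix $0<\varepsilon<1$ and let $n$ be a large multiple of all the denominators. Give player $x$ a die with $\lceil2^{n(1-\varepsilon)w_x}\rceil$ faces, and label each face independently by a word of $n$ independent samples of $X_x$. Player $x$ guesses the first face whose word, together with the words that $x$ sees, has as its joint type the distribution of $(X_x,X_{\Gamma^-(x)})$. If there is no such face the guess is arbitrary.

Fix a throw of the dice. With probability $2^{-n\Delta-O(\log n)}$ over the labels, the words thrown have as their joint type the distribution of $X$. Given this, each other face of $x$ passes the test with probability at most $2^{-nI(X_x;X_{\Gamma^-(x)})}$. A player with $w_x=0$ has no other face, so a union bound shows that with conditional probability $1-o(1)$ no wrong face passes. Thus some labelling wins with probability at least $2^{-n\Delta-O(\log n)}$, and $(1-\varepsilon)\beta(G,w)\leq\Delta$.
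\end{proof}

We also need the usual passage from a strategy to an index code \cite{AHLSW,AK}.

\begin{lemma}\label{Lem:Broadcast}
Let $w$ have positive integer entries, and let $\tau>\beta(G,w)$ be an integer. For all large $s$ there is a map $\varphi:\prod_x\mathbb Z_s^{w_x}\to\mathbb Z_s^{\tau}$ such that, for every $x$, the entry $\sigma_x$ of $\sigma$ is a function of $\varphi(\sigma)$ and $\sigma_{\Gamma^-(x)}$.
\end{lemma}

\begin{proof}
For some $\varepsilon>0$ and all large $s$, there is a strategy whose set $\mc W$ of winning throws has density at least $s^{\varepsilon-\tau}$. With positive probability, $O(s^{\tau-\varepsilon}\log s)$ random translates of $\mc W$ cover all throws. Let $\varphi(\sigma)$ name a translate $\delta+\mc W$ containing $\sigma$. Applying the strategy of $x$ to $\sigma-\delta$ gives $\sigma_x-\delta_x$.
\end{proof}

\section{Upper bounds using entropy}\label{Sec:Upper}

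A \emph{polymatroid} on a finite set $E$ is a monotone submodular function $f$ on the subsets of $E$ with $f(\emptyset)=0$. We call $f(X)$ the \emph{rank} of $X$, use commas for unions, and put
\[
f(X|Y)=f(X,Y)-f(Y),\qquad I_f(X;Y|Z)=f(X|Z)-f(X|Y,Z).
\]
The function $f(\cdot|Y)$ is again a polymatroid. We say that $Y$ \emph{determines} $X$ if $f(X|Y)=0$, and write $\cl(Y)$ for the set of all elements that $Y$ determines.

If $f(x)\leq w_x$ for all $x\in E$, the \emph{dual} of $f$ is $f^*(X)=w(X)-f(X|E\setminus X)$. It is a polymatroid with $f^*(x)\leq w_x$, and $f^{**}=f$. For disjoint $X,Y,Z$ the definition gives
\begin{align}
f^*(X|Y)&=w(X)-f\bigl(X\,|\,E\setminus(X\cup Y)\bigr),\label{Eq:Dual1}\\
I_{f^*}(X;Y|Z)&=I_f\bigl(X;Y\,|\,E\setminus(X\cup Y\cup Z)\bigr).\label{Eq:Dual2}
\end{align}

Let $V=V(G)$. Following the linear programming approach of \cite{BKL}, let $b(G,w)$ be the minimum of $r(V)$ over all polymatroids $r$ on $V$ such that
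\begin{equation}\label{Eq:Feasible}
r(x|M(x))\geq w_x\qquad\text{for all }x\in V.
\end{equation}

\begin{lemma}\label{Lem:LP}
For every digraph $G$ and weighting $w$ the following hold.
\begin{enumerate}[(i)]
\item $\beta(G,w)\geq b(G,w)$.
\item The minimum is attained by some $r$ with $r(x)=r(x|M(x))=w_x$ for all $x$.
\item $w(V)-b(G,w)$ is the maximum of $h(V)$ over all polymatroids $h$ with $h(x)\leq w_x$ and $h(x|\Gamma^-(x))=0$ for all $x$.
\item There are numbers $\lambda_x\in[0,1]$ with $\sum_x\lambda_xw_x=b(G,w)$ such that every polymatroid $r$ on $V$ satisfies $r(V)\geq\sum_x\lambda_x\,r(x|M(x))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take an optimal strategy for the weighting $tw$ and a uniformly random winning throw. Its entropy function $h$ satisfies $h(x|\Gamma^-(x))=0$. Dualise with respect to the logarithms of the numbers of faces. Then $h^*(V)=\Phi(tw)$, and $h^*/t$ satisfies \eqref{Eq:Feasible} by \eqref{Eq:Dual1}.

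For (ii), replace an optimal $r$ by $r'(X)=\min_{Y\subseteq X}\bigl(r(Y)+w(X\setminus Y)\bigr)$. This is a polymatroid \cite{Edmonds} with $r'\leq r$ and $r'(x)\leq w_x$. When $X=M(x)\cup\{x\}$, condition \eqref{Eq:Feasible} shows that the minimum is attained with $x\notin Y$. Hence $r'(x|M(x))=w_x$.

Part (iii) follows from (ii) and \eqref{Eq:Dual1} by taking $h=r^*$. Part (iv) is linear programming duality. To see that $\lambda_x\leq1$, apply the inequality to $r(X)=|X\cap\{x\}|$.
\end{proof}

By (iii), the \emph{Shannon bound} of \cite{BCDRV} is $\Sh(G)=|V(G)|-b(G,\mb 1)$. Grouping the clones of each vertex together shows that $b(G(w),\mb 1)\geq b(G,w)$.

\section{The graph $R$ as a channel}\label{Sec:R}

The graph $R$ has vertices $z$ and $a_i,b_i,c_i$ for $i=1,2,3$. Its undirected edges are
\[
za_i,\quad zb_i,\quad\text{and}\quad a_ib_j,\quad a_ic_j,\quad b_ic_j,\quad c_ic_j\quad\text{for }i\neq j.
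\]
In the labelling of \cite{BCDRV}, $z$ is vertex $1$ and the triples $(a_i,b_i,c_i)$ are $(2,5,8)$, $(4,7,9)$ and $(6,3,10)$. Throughout, $\{i,j,k\}=\{1,2,3\}$. The hidden sets are
\begin{align*}
M_R(a_i)&=\{a_j,a_k,b_i,c_i\},& M_R(c_i)&=\{a_i,b_i,z\},\\
M_R(b_i)&=\{b_j,b_k,a_i,c_i\},& M_R(z)&=\{c_1,c_2,c_3\}.
\end{align*}
Let $\omega$ be the weighting equal to $2$ on each $c_i$ and $1$ elsewhere, so that $R(\omega)$ is the graph $R_c$ of \cite{BCDRV}. Outside players will be attached to $R$ along the sets
\[
P_i=\{a_i,b_i,c_1,c_2,c_3\},\qquad Q=\{b_1,b_2,b_3,c_1,c_2,c_3\}.
\]
The next lemma adds an input to a version of the strategy in \cite[Theorem 6.3]{BCDRV}.

\begin{lemma}\label{Lem:Channel}
Let $s$ be odd, and let each $x\in V(R)$ have a die with values in $\mathbb Z_s^{\tau\omega_x}$. Let $\xi\in\mathbb Z_s^\tau$. In each case below there is an event of probability $s^{-4\tau}$ on which all ten players guess correctly and $\xi$ can be read off as stated.
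\begin{enumerate}[(i)]
\item The players in $P_1$ are told $\xi$. It can be read from the dice in $P_2$, and also from the dice in $Q\cup\{z\}$.
\item The players in $Q\cup\{z\}$ are told $\xi$. It can be read from the dice in $P_1$.
\end{enumerate}
In particular $\beta(R,\omega)\leq4$.
\end{lemma}

\begin{proof}
We name each die after its vertex. Write $c_i=(c_{ij},c_{ik})$ with both entries in $\mathbb Z_s^\tau$, and put $d_k=c_{ij}+c_{ji}$. Define
\[
\ell_0=z+b_1+b_2+b_3-d_1-d_2-d_3,\qquad \ell_i=a_i-b_i+d_j+d_k.
\]
These four values are independent and uniform. The form $\ell_0$ involves only $Q\cup\{z\}$, and $\ell_i$ involves only $P_i$. We have
\begin{align*}
\ell_0+\ell_i&=a_i+z+b_j+b_k-d_i,\\
\ell_0+\ell_j+\ell_k&=b_i+z+a_j+a_k+d_i,\\
2\ell_0+\ell_1+\ell_2+\ell_3&=2z+a_1+a_2+a_3+b_1+b_2+b_3.
\end{align*}
So $a_i$, $b_i$ and $z$ can find their own dice if they know the first, second and third left hand side respectively. Player $c_i$ can find $c_{ij}$ from $\ell_j$ and $c_{ik}$ from $\ell_k$.

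For (i), use the event $(\ell_0,\ell_1,\ell_2,\ell_3)=(-\xi,0,\xi,\xi)$. The values needed by $a_2,a_3,b_2,b_3,z$ are then zero, whatever $\xi$ is. For (ii), use $(\ell_0,\ell_1,\ell_2,\ell_3)=(-\xi,\xi,\xi,\xi)$. The values needed by $a_1,a_2,a_3$ are then zero.
\end{proof}

In case (i) we have $\ell_1=0$, so an input given to $P_1$ cannot be read back from $P_1$. We will need to know that this feature is forced, and is not an accident of our strategy.

\begin{lemma}\label{Lem:Rigid}
Let $r$ be a polymatroid of total rank $4$ on a set containing $V(R)$. Suppose that $r(x)=\omega_x$ for all $x\in V(R)$, and that $r(x|M_R(x))=1$ when $x$ is any $a_i$ or $b_i$. Put
\[
\mc A_i=\cl(b_i,c_i),\qquad\mc B_i=\cl(a_i,c_i),\qquad\mc C=\cl(c_1,c_2,c_3).
\]
\begin{enumerate}[(i)]
\item If $X\supseteq M_R(a_i)$ and $r(a_i|X)=1$, then $X\subseteq\mc A_i$. The same holds for $b_i$ and $\mc B_i$.
\item If $z\in\cl(a_i,b_i)$ for all $i$, then $r(a_1,a_2,a_3,z)=4$ and $\mc A_j\cap\mc B_i\subseteq\cl(a_i,a_j,z)$.
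\item If $r(\mc C)\leq3$, then $r(\mc C)=3$, $\mc A_j\cap\mc B_i=\cl(a_i,b_j)$ and $r(\mc A_1\cap\mc A_2\cap\mc A_3\cap\mc C)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypotheses give $r(\mc A_i)=r(\mc B_i)=3$ and $r(a_i,b_i,c_i)=4$. They also give $r(a_i,b_i)=r(a_i,a_j)=r(b_i,b_j)=2$. In (i), the set $X$ contains $b_i,c_i$ and has rank at most $3$, which proves the claim. In particular $a_j,a_k\in\mc A_i$ and $b_j,b_k\in\mc B_i$.

For (ii), note that $I_r(a_i;\mc A_i|b_i)=0$. Since $z\in\cl(a_i,b_i)$, this gives $I_r(z;\mc A_i)=I_r(z;b_i)$. As $I_r(a_j;a_k)=0$, we obtain
\[
I_r(z;a_j)+I_r(z;a_k)\leq I_r(z;a_j,a_k)\leq I_r(z;b_i).
\]
The same holds with the letters $a$ and $b$ exchanged. Adding all six inequalities shows that every term in them is zero. Therefore $r(z|\mc A_i)=r(z|\mc B_i)=1$, and any two of $z,a_i,b_i$ determine the third. It follows that
\[
r(a_i,b_j)=r(a_i,b_j,z)-1=r(a_i,a_j,z)-1=2.
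\]
Let $\rho=r(a_1,a_2,a_3,z)$. The sets $\{a_2,a_3,b_1\}\subseteq\mc A_1$ and $\{a_3,b_1,b_2\}\subseteq\mc B_3$ both have rank $\rho-1$. Their union has rank $\rho$ and their intersection has rank $2$. Thus $2(\rho-1)\geq\rho+2$, and $\rho=4$. The set $\mc A_j\cup\mc B_i$ contains $a_k,b_k,a_i,b_j$, so it has rank $4$. Hence $\mc A_j\cap\mc B_i$ has rank at most $2$. It contains $a_i$ and $b_j$, so it equals $\cl(a_i,b_j)$, which lies in $\cl(a_i,a_j,z)$.

For (iii), the set $\mc C\cup\{a_i\}$ determines $\mc B_i$, hence $b_j$ and $b_k$, hence $\mc A_j$ and $a_k$. So it has rank $4$, and so does $\mc C\cup\{b_i\}$. Thus $r(\mc C)=3$ and $r(a_i|\mc C)=r(b_i|\mc C)=1$. It follows that $\cl(c_k,a_i)=\mc A_k$ and $\cl(c_k,b_j)=\mc B_k$, so $r(c_k,a_i,b_j)=4$. This means that
\[
r(a_i,b_j)=2\quad\text{and}\quad I_r(c_k;a_i,b_j)=0.
\]
The set $\mc A_j\cup\mc B_i$ contains $c_i,a_k,a_i$, so it determines $\mc A_i\cup\{a_i\}$ and has rank $4$. As before, $\mc A_j\cap\mc B_i=\cl(a_i,b_j)$. In the same way $\mc A_i\cap\mc C$ has rank at most $2$, and so equals $\cl(c_i)\subseteq\mc B_i$. Therefore $\mc A_1\cap\mc A_2\cap\mc A_3\cap\mc C$ lies both in $\cl(c_1)$ and in $\mc A_3\cap\mc B_2=\cl(a_2,b_3)$. Its rank is at most $I_r(c_1;a_2,b_3)=0$.
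\end{proof}

\section{Main results}\label{Sec:Main}

\begin{theorem}\label{Thm:Main} $ $
\begin{enumerate}[(I)]
\item There is an undirected graph $G$ with non-adjacent vertices $u,v$ such that
\[
\gn(G^S)\geq\gn(G+uv)>\gn(G)=\gn(G+vu)=\gn(G^L).
\]
\item There is an undirected graph $G$ with a vertex $u$ such that
\[
\gn(G^L)>\gn(G)=\gn(G^S).
\]
\end{enumerate}
In both parts $u$ is the vertex made a Superman or a Luthor, and $\gn(G)=|V(G)|-\kappa_f(G)$.
\end{theorem}

We first find an irreversible weighted digraph. We then move its asymmetry to one vertex. Finally we remove the weights in a way that produces the equalities.

\subsection*{A digraph on ten vertices}

The digraph $R^L$ is $R$ together with the directed edges $c_iz$. Let $D$ be obtained from it by adding the three directed edges $c_ib_i$. In $\Reverse(D)$ the vertices $z,a_i,b_i$ have the same hidden sets as in $R$. We write $[\zeta,\alpha,\gamma]$ for the weighting equal to $\zeta$ on $z$, to $\alpha$ on every $a_i$ and $b_i$, and to $\gamma$ on every $c_i$. Put $L=\log_23$.

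\begin{lemma}\label{Lem:Seed}
We have $\beta\bigl(D,[1+\frac L2,\frac23,\frac53-L]\bigr)\leq2$.
\end{lemma}

\begin{proof}
Read indices modulo $3$ and add bits modulo $2$. Let $J$ be a uniform index, and let $\eta,\eta'$ and all $B_i,C_i$ be uniform bits, all of them independent. Put $Z=(J,\eta)$ and
\[
A_J=\eta',\qquad A_{J+1}=B_{J+2}+C_J+C_{J+2}+\eta,\qquad A_{J+2}=B_{J+1}+\eta.
\]
We apply Lemma \ref{Lem:Codebook}, giving each vertex the variable of the same name. The ten entropies add up to $10+L$ and the joint entropy is $8+L$, so the difference is $2$. It remains to bound the mutual informations.

The players $a_i$ and $b_i$ see $Z$. When $J\neq i$, each of them sees every other term in the displayed equation that contains their own bit. (For $b_{J+2}$ this uses the edge $c_{J+2}b_{J+2}$.) So each has mutual information at least $2/3$.

Let $Y_i=A_i+B_i+C_{i+1}$. Given $J$ and all the $B_i,C_i$, the word $Y=(Y_1,Y_2,Y_3)$ is uniform subject to $Y_{J+1}=Y_{J+2}$. Hence $Y$ is independent of the $B_i,C_i$. It takes each constant value with probability $1/4$ and each other value with probability $1/12$, so $H(Y)=2+L/2$. The nine bits seen by $z$ therefore have entropy $8+L/2$. Their mutual information with $Z$ is
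\[
(1+L)+(8+L/2)-(8+L)=1+L/2.
\]
Finally, $Y_{i+1}+Y_{i+2}$ is the sum of $C_i$ and bits that $c_i$ sees, and it equals $1$ with probability $1/3$. Its entropy is $L-2/3$, so the mutual information for $c_i$ is at least $5/3-L$.
\end{proof}

\begin{lemma}\label{Lem:Gap}
For $w=[67,25,3]$ we have $\beta(D,w)\leq75<b(\Reverse(D),w)$.
\end{lemma}

\begin{proof}
Multiplying the weighting in Lemma \ref{Lem:Seed} by $75/2$ gives $[67.21\ldots,25,3.06\ldots]$, which proves the first inequality.

Suppose that the second fails, and take $r$ as in Lemma \ref{Lem:LP}(ii), of total rank at most $75$. Then $r(a_i,a_j)=50$ and $r(M_R(a_k))\leq50$. Using the same argument for $b_k$, we get
\[
b_k,c_k\in\cl(a_i,a_j),\qquad a_k,c_k\in\cl(b_i,b_j).
\]
In particular $r(a_i,a_j,b_i,b_j)=75$. The sets $\{a_i,a_k,b_j\}$ and $\{a_i,b_j,b_k\}$ have rank $50$. Their union has rank at least $r(a_k,a_i,b_k)=25+r(a_i,b_k)$. By submodularity,
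\[
r(a_i,b_j)+r(a_i,b_k)\leq75.
\]
So the six numbers $r(a_i,b_j)$ with $i\neq j$ add up to at most $225$. On the other hand $r(a_i,b_j)+r(a_j,b_i)\geq75$ for each of the three pairs $\{i,j\}$, and so equality holds for each pair.

The ranks of $\{a_i,b_i,a_j\}$ and $\{a_i,b_i,b_j\}$ therefore add up to at most $125$. Both sets determine $c_k$, and their union has rank $75$. Thus $r(a_i,b_i,c_k)\leq50=r(a_i,b_i)$. This shows that $c_j,c_k\in\cl(a_i,b_i)$. Since $r(a_i,b_i,c_i)=53$, we have $r(c_i|c_j,c_k)\geq r(c_i|a_i,b_i)=3$. Hence $r(z,c_1,c_2,c_3)\geq67+9=76$, a contradiction.
\end{proof}

Lemma \ref{Lem:Gap} is all that we need for Theorem \ref{Thm:Main}. If we also use the values $\gn(R)=\Sh(R^S)=27/4$ from \cite[Theorems 6.4 and 6.9]{BCDRV}, where $z$ is the Superman, then we can do without the weights.

\begin{theorem}\label{Thm:Ten}
The ten-vertex digraph $D$ satisfies
\[
\gn(D)\geq\frac{19}{3}+\frac23\log_32=6.7539\ldots,\qquad\gn(\Reverse(D))=\frac{27}{4}.
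\]
\end{theorem}

\begin{proof}
Three triangles cover all vertices other than $z$, so $[0,\frac13,\frac13]$ has cost at most $1$. With $\theta=2/(3L)$ we have
\[
\mb 1=\theta\,[1+\tfrac L2,\tfrac23,\tfrac53-L]+(\tfrac23-\theta)\,[1,1,2]+(1+\theta)\,[0,\tfrac13,\tfrac13].
\]
By Lemmas \ref{Lem:Seed} and \ref{Lem:Channel}, $\beta(D,\mb 1)\leq2\theta+4(\frac23-\theta)+1+\theta=\frac{11}{3}-\theta$.

Take $r$ as in Lemma \ref{Lem:LP}(ii) for $\Reverse(D)$ and the weighting $\mb 1$. The conditions at $a_i$ and $b_i$ give $r(a_i,b_i,c_i)=3$, so $r(c_i|a_i,b_i)=1$. Hence $r$ satisfies \eqref{Eq:Feasible} for $R^S$. It follows that $\gn(R)\leq\gn(\Reverse(D))\leq\Sh(R^S)$.
\end{proof}

The gap in Theorem \ref{Thm:Ten} comes down to the inequality $3^5<2^8$.

\subsection*{Moving the asymmetry to one vertex}

Multiplying the weighting in Lemma \ref{Lem:Gap} by a large integer, we may fix a positive integer weighting $w$ and an integer $\tau_*$ such that
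\begin{equation}\label{Eq:Between}
\beta(D,w)<\tau_*<b(\Reverse(D),w).
\end{equation}
No other property of $D$ will be used. Put $W=w(V(D))$, $\tau_0=W$, and $\tau_x=w_x$ for $x\in V(D)$. We define an undirected graph $H$ with a weighting $\hat w$. There are two versions, which differ only in the last step.

\begin{enumerate}
\item Take a vertex $v$ of weight $W$. For each $x\in V(D)$ take a triangle $p_x,p'_x,e_x$ whose vertices have weight $w_x$, and join $e_x$ to $v$. Let $T$ be the set of all $p_x$ and $p'_x$, and put
\[
T_*=\{p_y:y\in V(D)\},\qquad T_x=\{p'_x\}\cup\{p_y:xy\in E(D)\}.
\]
\item For each $t\in V(D)\cup\{*,0\}$ take a copy $R_t$ of $R$ with weighting $\tau_t\omega$. We call these copies \emph{blocks}, and mark their vertices and subsets by a superscript $t$. Let $u=z^0$.
\item For $t\neq0$, join $v$ to all of $P_1^t$, and join every vertex of $T_t$ to all of $P_2^t$.
\item In \emph{Version I}, join every vertex of $T$ to all of $P_1^0$, and join $v$ to all of $Q^0$. In \emph{Version II}, join every vertex of $T$ to all of $Q^0$, and join $v$ to all of $P_1^0$.
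\end{enumerate}

For $H$, and for any undirected graph $G$ containing $H$ as an induced subgraph, we write
\[
G^+=G+uv,\quad G^-=G^L\quad\text{in Version I},\qquad G^+=G^L,\quad G^-=G^S\quad\text{in Version II}.
\]
The idea is that $v$ has to broadcast an index code for $D$ through the blocks, and in return has to receive a message through $R_0$. If the return channel is blocked, then the other blocks must be used backwards and must carry a code for $\Reverse(D)$. Hiding messages behind additive masks is a familiar device in reductions between coding problems; see \cite{CG,EEL}.

\begin{proposition}\label{Prop:Weighted}
Let $\gamma=W+4\sum_t\tau_t$. In both versions, $\beta(H^+,\hat w)\leq\gamma<b(H^-,\hat w)$.
\end{proposition}

\begin{proof}
We begin with the strategy for $H^+$. Let $s$ be large and odd, and take $\varphi$ from Lemma \ref{Lem:Broadcast} for $D$, $w$ and $\tau_*$. Write the die of $v$ as $\sigma=(\sigma_x)$ with $\sigma_x\in\mathbb Z_s^{w_x}$. The players assume that
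\[
e_x+p_x+p'_x+\sigma_x=0\qquad\text{for all }x\in V(D).
\]
They also assume the event of Lemma \ref{Lem:Channel} in every block. Block $R_x$ uses case (i) with $\xi=\sigma_x$, and $R_*$ uses case (i) with $\xi=\varphi(\sigma)$. Block $R_0$ has input $\xi=(p_x+p'_x)_x$, and uses case (i) in Version I and case (ii) in Version II. Each player who has to be told an input sees the dice that define it. All the assumptions hold together with probability $s^{-\gamma}$.

When they hold, the players in the blocks and the players $e_x$ guess correctly. Player $p'_x$ reads $\sigma_x$ from $R_x$. Player $p_y$ reads $\varphi(\sigma)$ and all $\sigma_x$ with $xy\in E(D)$, and so can compute $\sigma_y$. Hence the players in $T$ guess correctly. Finally $v$ reads the input of $R_0$, using the edge $uv$ in Version I, and so finds $\sigma$. This proves the first inequality.

Now suppose that $b(H^-,\hat w)\leq\gamma$. By Lemma \ref{Lem:LP}(iii) there is a polymatroid $h$ on $V=V(H)$ with
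\[
h(x)\leq\hat w_x,\qquad h(x|\Gamma^-(x))=0,\qquad h(V)\geq\hat w(V)-\gamma,
\]
where in-neighbourhoods are taken in $H^-$. Let $U=T\cup\{v\}$. Let $Z=\emptyset$ in Version I and $Z=\{u\}$ in Version II. We derive a contradiction in four steps.

\medskip\noindent\emph{Step 1: the blocks are conditionally independent.}
Let $F$ consist of all the $e_x$ and the vertices $a_3^t,b_3^t,c_3^t$ of every block. It spans no edge and has weight $\gamma$. Thus $V\setminus F$ determines $V$, and it follows that $h(X)=\hat w(X)$ for all $X\subseteq V\setminus F$. A vertex of $F\cap R_t$ sees only vertices of $R_t\cup U\cup Z$. So if $X$ is the union of $U\cup Z$ and some blocks, then $h(X)=\hat w(X\setminus F)$. Consequently the blocks are mutually independent given $U\cup Z$, in the sense that $h(\cdot|U,Z)$ is additive over subsets of different blocks.

\medskip\noindent\emph{Step 2: the blocks $R_t$ with $t\neq0$.}
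Restrict $h(\cdot|Z)$ to $R_t\cup U$, take the dual, and divide by $\tau_t$. By Step 1 the resulting polymatroid $r$ has total rank $4$. By \eqref{Eq:Dual1}, every $x\in R_t$ satisfies
\[
r(x)=r\bigl(x\,|\,M(x)\cap(R_t\cup U)\bigr)=\omega_x.
\]
Taking $x=c_i$ gives $r(a_i,b_i,z)\leq2$, so Lemma \ref{Lem:Rigid}(ii) applies. Since $r(a_1,a_2,a_3,z)=4$, equation \eqref{Eq:Dual1} gives
\begin{equation}\label{Eq:Noise}
h(Q^t|U,Z)=\hat w(Q^t).
\end{equation}
The set $U\setminus T_t$ is hidden from $a_3$ and $b_2$, so it lies in $\mc A_3\cap\mc B_2\subseteq\cl(a_2,a_3,z)$. Hence $r(a_1|a_2,a_3,z,U\setminus T_t)=1$. Similarly $T$ is hidden from $a_3$ and $b_1$, so $r(a_2|a_1,a_3,z,T)=1$. By \eqref{Eq:Dual1} these two facts say that
\begin{equation}\label{Eq:Ports}
h(a_1^t|Q^t,T_t,Z)=0,\qquad h(a_2^t|Q^t,v,Z)=0.
\end{equation}
Let $N=\bigcup_{t\neq0}Q^t$. From \eqref{Eq:Noise} and Step 1 we obtain
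\begin{equation}\label{Eq:AllNoise}
I_h(N;U,R_0)=0.
\end{equation}

\medskip\noindent\emph{Step 3: the block $R_0$.}
Let $E$ be the set of vertices of $R_0$ seen by $v$, and let $E'\supseteq E$ be the set of those seen by some member of $U$. Note that $Z\subseteq E$. We claim that
\begin{equation}\label{Eq:Blocked}
I_h(E;U)=0,\qquad I_h(E';T|v)=0.
\end{equation}
Let $r$ be the dual of the restriction of $h$ to $R_0\cup U$, divided by $\tau_0$. It has total rank $4$.

In Version I the vertex $u$ is determined by $V\setminus\{u\}$. Given $U$, the rest of the graph is independent of $R_0$, by Step 1 and because $U$ determines every $e_x$. So $u$ is already determined by $(R_0\cup U)\setminus\{u\}$, which means that $r(u)=1$. The other nine vertices satisfy the same conditions as in Step 2, and the argument there gives $h(Q^0|U)=\hat w(Q^0)$. Since $T$ is hidden from $a_3^0$ and $b_2^0$, it also gives $h(a_1^0|Q^0,v)=0$. As $E=Q^0$ and $E'=Q^0\cup\{a_1^0\}$, the claim follows.

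In Version II every vertex of $R_0$ sees only vertices of $R_0\cup U$, and $c_1^0,c_2^0,c_3^0$ and $U$ are hidden from $u$. So $r(\mc C,U)\leq3$, Lemma \ref{Lem:Rigid}(iii) applies, and $U\subseteq\mc C$. The set $T$ is hidden from every $a_i^0$, so $r(T)=0$. By \eqref{Eq:Dual2},
\[
I_h(R_0;T|v)=\tau_0I_r(R_0;T)=0.
\]
Moreover $U\subseteq\mc A_3\cap\mc B_2=\cl(a_2^0,b_3^0)$. Here $E=P_1^0\cup\{u\}$, and so
\[
I_h(E;U)=\tau_0I_r(E;U|a_2^0,a_3^0,b_2^0,b_3^0)=0.
\]
This proves \eqref{Eq:Blocked}.

\medskip\noindent\emph{Step 4: a polymatroid for $\Reverse(D)$.}
Put $f_t=a_1^t$ for $t\neq0$. Let $f$, $e$, $p$ and $p'$ denote the sets of all $f_t$, $e_x$, $p_x$ and $p'_x$.

First consider $g=h(\cdot|N,E)$. By \eqref{Eq:AllNoise} and \eqref{Eq:Blocked} we have $g(U)=\hat w(U)$. By \eqref{Eq:Ports} the set $T$ determines $f$, so $g(v|f)=W$. Everything seen by $v$ lies in $e\cup f\cup N\cup E$, so $g(v|e,f)=0$. Therefore
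\[
g(e|v,f)=g(e|f)-g(v|f)\leq W-W=0.
\]

Now pass to $g'=h(\cdot|N,E',v)$. By \eqref{Eq:AllNoise} and \eqref{Eq:Blocked} we have $g'(T)=2W$. In $g'$ the following hold.
\begin{itemize}
\item The set $f$ determines $e$, and $T_t$ determines $f_t$.
\item Any two of $p_x,p'_x,e_x$ determine the third. Indeed, by \eqref{Eq:Ports}, every vertex outside this triangle that is seen from it has rank zero.
\end{itemize}
We next show that $e_x$ depends on only two of the $f_t$; a similar use of independence occurs in \cite{KATW}. Fix $x\in V(D)$ and let $\tilde f=\{f_y:y\in V(D)\setminus\{x\}\}$. The set $p\cup\{p'_x\}$ determines $f_*$, $f_x$ and $e_x$. Together with $\tilde f$ it determines $f$, hence $e$, hence $p'$. Thus
\[
g'(\tilde f|p,p'_x)\geq g'(p'|p,p'_x)=W-w_x\geq g'(\tilde f).
\]
It follows that $I_{g'}(\tilde f;f_*,f_x,e_x)=0$, and so $g'(e_x|f_*,f_x)=g'(e_x|f)=0$. Consequently $\{f_*\}\cup T_x$ determines $e_x$, and therefore also $p_x$.

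Finally, restrict $g'(\cdot|p',f_*)$ to $p$. In this polymatroid $p_x$ has rank at most $w_x$ and is determined by $\{p_y:xy\in E(D)\}$. The total rank is at least $W-\tau_*$. Lemma \ref{Lem:LP}(iii) now gives $b(\Reverse(D),w)\leq\tau_*$, which contradicts \eqref{Eq:Between}.
\end{proof}

\subsection*{Making the Shannon bound sharp}

Proposition \ref{Prop:Weighted} falls short of Theorem \ref{Thm:Main} in two ways. Blowing up $H$ would turn the edge $uv$ into many edges, and we have not shown that the edges added in $H^-$ are useless. One construction deals with both. We regard the numbers $\lambda_x$ of Lemma \ref{Lem:LP}(iv) as prices, and give each player a private way of guessing correctly at exactly that price.

For $m\geq2$ let $K$ be the complement of the cycle $0,1,\ldots,2m$. For $0\leq q\leq m$, let $N_q$ consist of the first $q$ of the vertices $1,3,\ldots,2m-1$. This is a clique of $K$. Part (ii) of the next lemma is a slight refinement of the usual entropy bound for these graphs \cite{BKL,CM}.

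\begin{lemma}\label{Lem:Cycle} $ $
\begin{enumerate}[(i)]
\item The cliques of $K$ can be given non-negative weights, with total $2m+1-q/m$, so that each vertex of $N_q$ is covered $m-1$ times and each other vertex is covered $m$ times.
\item Every polymatroid $r$ on $K$ satisfies
\[
r(K)\geq\frac1m\sum_{i=0}^{2m}r(i\,|\,i-1,i+1)+\Bigl(1-\frac qm\Bigr)r(N_q|K\setminus N_q).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Indices are modulo $2m+1$. For (i), let $n_i$ be the required coverage of $i$, and let $\kappa=\frac1m\sum_in_i=2m+1-q/m$. Give the clique $\{i+2,i+4,\ldots,i+2m\}$ the weight $\kappa-n_i-n_{i+1}\geq0$. These weights add up to $\kappa$. This clique misses both $i$ and $i+1$, and it contains exactly one vertex from every other consecutive pair. So $i$ and $i+1$ are together covered $n_i+n_{i+1}$ times. As the cycle is odd, each $i$ is covered $n_i$ times.

For (ii), write $\rho_i=r(i|i-1,i+1)$, and let $i$ range over $1,3,\ldots,2m-1$. Repeated use of submodularity gives
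\[
\sum_ir(i-1,i+1)\geq r(0,2m)+\sum_{j=1}^{m-1}r(2j)\geq\sum_{j=0}^m\rho_{2j}.
\]
Hence $\sum_ir(i-1,i,i+1)\geq\sum_{j=0}^{2m}\rho_j$. Exactly $m-q$ of these triples avoid $N_q$, so the left hand side is at most $q\,r(K)+(m-q)\,r(K\setminus N_q)$. Rearranging gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Main}]
Take the version of $H$ with the same number as the part to be proved. Put $V_0=V(H)$, and for $x\in V_0$ let $M_x$ be its hidden set in $H^-$. By Proposition \ref{Prop:Weighted} and Lemma \ref{Lem:LP}(iv), there are $\lambda_x\in[0,1]$ with $\sum_x\lambda_x\hat w_x>\gamma$ such that
\begin{equation}\label{Eq:Prices}
r(V_0)\geq\sum_{x\in V_0}\lambda_x\,r(x|M_x)\qquad\text{for every polymatroid }r\text{ on }V_0.
\end{equation}
Both properties survive a small decrease in the $\lambda_x$. We may therefore assume that $\lambda_x=1-q_x/m$ for integers $m\geq2$ and $0\leq q_x\leq m$.

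For each $x\in V_0$ add to $H$ a new copy $K_x$ of $K$, and join $x$ to the copy $N_x$ of $N_{q_x}$ inside it. Give weight $1$ to the vertices of $V_0$ and weight $m$ to the new vertices. Let $G$ be the blowup of this weighted graph, so that $u$ and $v$ remain single vertices. We calculate in the weighted graph, whose vertex set we call $V$. Put
\[
\Lambda=\sum_{x\in V_0}(2m+1+\lambda_x).
\]
We will prove that
\begin{equation}\label{Eq:Three}
\kappa_f(G)\leq\Lambda,\qquad\beta(G^+,\mb 1)<\Lambda,\qquad b(G^-,\mb 1)\geq\Lambda.
\end{equation}
This suffices, because $b(G^-,\mb 1)\leq\beta(G^-,\mb 1)\leq\beta(G,\mb 1)\leq\kappa_f(G)$, and because in Version I we have $G\subseteq G+vu\subseteq G^L$ and $G+uv\subseteq G^S$.

By Lemma \ref{Lem:Cycle}(i) with $q=0$, the set $K_x$ can be covered by cliques of total weight $2m+1$. Using the clique $N_x\cup\{x\}$ once and taking $q=q_x$, we can instead cover $K_x\cup\{x\}$ with total weight $2m+1+\lambda_x$. This gives the first inequality in \eqref{Eq:Three}.

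For the second, choose $\theta>0$ with $\theta\hat w_x\leq1$ for all $x$. The weighting $\theta\hat w$ of $H^+$ has cost at most $\theta\gamma$. We cover the remaining weight by mixing the two covers above in the proportions $\theta\hat w_x$ and $1-\theta\hat w_x$. By subadditivity,
\[
\beta(G^+,\mb 1)\leq\theta\gamma+\sum_x\bigl(2m+1+(1-\theta\hat w_x)\lambda_x\bigr)=\Lambda-\theta\Bigl(\sum_x\lambda_x\hat w_x-\gamma\Bigr)<\Lambda.
\]

For the third, let $r$ satisfy \eqref{Eq:Feasible} for the weighted form of $G^-$. We must show that $r(V)\geq\Lambda$.

\medskip\noindent\emph{Version I: $u$ is a Luthor.}
For $x\in V_0$ let $\pi_x=r(x|V_0\setminus\{x\})$. The function $X\mapsto r(X)-\sum_{x\in X}\pi_x$ is a polymatroid on $V_0$. Applying \eqref{Eq:Prices} to it gives
\[
r(V_0)\geq\sum_x\bigl(\pi_x+\lambda_x(1-\pi_x)\bigr).
\]
Let $r_x=r(\cdot|V\setminus K_x)$. A vertex $i\in K_x\setminus N_x$ sees nothing outside $K_x$, so $r_x(i|i-1,i+1)\geq m$. A vertex $i\in N_x$ sees only $x$ outside $K_x$, so $r_x(i|i-1,i+1)\geq m-\pi_x$. Lemma \ref{Lem:Cycle}(ii) gives $r_x(K_x)\geq2m+1-(1-\lambda_x)\pi_x$. Hence
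\[
r(V)\geq r(V_0)+\sum_xr_x(K_x)\geq\Lambda.
\]

\medskip\noindent\emph{Version II: $u$ is a Superman.}
Let $V_1=V\setminus V_0$, and put
\[
r_x=r(\cdot|M_x,V_1\setminus K_x),\qquad\delta_x=r_x(N_x|K_x\setminus N_x).
\]
Vertices of $K_x$ see only vertices of $K_x\cup\{x,u\}$, and neither $x$ nor $u$ lies in $M_x$. So $r_x(i|i-1,i+1)\geq m$ for all $i\in K_x$, and Lemma \ref{Lem:Cycle}(ii) gives
\[
r(V_1)\geq\sum_xr_x(K_x)\geq\sum_x(2m+1+\lambda_x\delta_x).
\]
The set $M_x\cup(V_1\setminus N_x)$ is hidden from $x$, so $r(x|M_x,V_1)\geq1-\delta_x$. Applying \eqref{Eq:Prices} to $r(\cdot|V_1)$ gives $r(V_0|V_1)\geq\sum_x\lambda_x(1-\delta_x)$. Adding the two estimates, we get $r(V)\geq\Lambda$.
\end{proof}

In Theorem \ref{Thm:Main}(I) no linear strategy benefits from the edge $uv$, over any finite field and on any uniform blowup, since its transpose would benefit equally from $vu$. Thus the fractional clique cover strategy is optimal on $G$, and yet one extra directed edge makes non-linear strategies necessary.

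\section{Open Problems}\label{Sec:Problems}

We have not determined $\gn(R^L)$, nor the guessing number of the graph $R^-$ of \cite{BCDRV}. The strategy in Lemma \ref{Lem:Seed} uses all three of the edges that distinguish $D$ from $R^L$, and we do not know whether $\gn(R^L)>27/4$. We also do not know whether there is an irreversible digraph with fewer than ten vertices.

Edges at a single vertex can raise the guessing number by at most $1$. Our argument shows that the difference between the two directions can be positive, but gives no useful estimate of its size.

\begin{problem}
What is the supremum of $\gn(G+uv)-\gn(G+vu)$ over all undirected graphs $G$ and vertices $u,v$? In particular, is it less than $1$?
\end{problem}

The graph $H$ has $151$ vertices, and the size of $G$ depends on the solution of a linear program that we have not solved. It would be interesting to find examples for Theorem \ref{Thm:Main} that are small enough to draw.

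\end{document}
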